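# The Effective Depth of Boosted Multi-scale Graph Neural Networks with Linear Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scale graph neural networks (GNNs) attach a predictor to every round of node aggregation. Oono and Suzuki trained them by gradient boosting and proved guarantees that improve with the depth $T$ under a weak learning condition. They left open how this condition relates to the graph spectrum. We determine how much depth can contribute when the aggregation is symmetric and the readouts are linear, with arbitrarily large weights. For $C$ channels and spectral ratio $\kappa$, the effective depth is of order $\sqrt{T\log T\log\kappa}$. With the cross entropy loss, fitting $M$ noisy labels requires depth $\Omega(M^2/(C^2\log\kappa\log M))$ on every undirected graph, whereas counting parameters gives only $\Omega(M/C)$. With a strongly convex loss and arbitrary labels, the cumulative edge is $O(C\sqrt{T\log T\log\kappa})$ unless two adjacent scales already fit some residual almost perfectly. We construct graphs that attain both bounds up to constant factors, including the logarithms.

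## 1 Introduction

Repeated aggregation makes the node representations of a GNN hard to distinguish, a phenomenon called *over-smoothing* [9, 12]. Multi-scale GNNs respond by making a prediction after each aggregation and adding up the results. Oono and Suzuki [13] viewed this sum as a boosted ensemble. If the $t$-th predictor satisfies a weak learning condition (w.l.c.) with edge $\gamma_t$, their training error bound is inversely proportional to the cumulative edge $\Gamma_T=\sum_{t\le T}\gamma_t$. A constant edge gives the rate $O(1/T)$.

However, these weak learners are generated by the powers of one matrix, and each power is used once. It is therefore unclear how much edge they can supply. The conclusion of [13] proposes the relation between the w.l.c. and the graph spectrum as a subject for further research.

In this study, we determine the worst-case relation for linear readouts. This case isolates the contribution of the graph, because a sum of linear readouts of one representation is again a linear readout. It is also the model without hidden layers tested in [13]. We impose no norm constraint, so a readout may amplify a signal that over-smoothing has made exponentially small. Our idea is to treat the depth as a complex variable and count the zeros of a determinant.

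Our contributions are as follows.

- We bound the approximate dimension and the total rotation of the aggregated feature spaces, independently of the number of nodes (Propositions 1 and 2).
- For the algorithm of [13], we prove a nearly quadratic lower bound on the depth needed to fit noisy labels (Theorem 1). For strongly convex losses, we bound the cumulative edge for arbitrary labels (Theorem 2).
- We show that both theorems have the optimal order (Theorem 3). We also obtain a generalization bound without norm constraints (Corollary 1).

**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The column space of $X$ is $\operatorname{col}X$, and $\Pi_V$ is the orthogonal projection onto $V$. For $y\in\{0,1\}$, we put $y^\sharp=2y-1$. Logarithms are natural.

## 2 Related Work

**Boosting and Multi-scale GNNs.** AdaGCN [15] trains a multi-scale GNN with AdaBoost, and [13] gives guarantees conditional on the w.l.c. For smooth, strongly convex losses, a constant edge gives geometric convergence [7]. These results take the edges as given. Lower bounds for boosting such as [1] concern weak learning oracles without a graph structure. We are not aware of an earlier bound that uses the spectrum to limit the cumulative edge.

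**Capacity of Spectral GNNs.** A jointly trained polynomial filter can represent any signal if the eigenvalues are distinct and the features contain every frequency [16]. Transductive complexity bounds for GNNs [5, 10] depend on norms of the weights. Our bounds use only the control on the *outputs* of the weak learners that the w.l.c. itself provides.

**Approximation of Matrix Powers.** The closest mathematical results concern absolute error. The monomial $\lambda^T$ is within $\varepsilon$ on $[-1,1]$ of a polynomial of degree $O(\sqrt{T\log(1/\varepsilon)})$ [11, 14], and Krylov matrices of Hermitian matrices have rapidly decaying singular values [2]. A readout with bounded output can have norm of order $\kappa^T$, and at accuracy $\kappa^{-T}$ these results do not improve on the trivial dimension $CT$. Proposition 1 gives *relative* error for all combinations of the channels.

**Sources of the Techniques.** Square-root bounds on real zeros are classical for polynomials with restricted coefficients; see [3]. The relation between the length of a curve and the zeros of a random projection is Crofton's formula; see [4]. Selecting vectors by maximal volume is standard in low-rank approximation [6].

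## 3 Problem Settings

**Transductive Learning.** There are $N$ nodes, of which $M$ are training nodes and $U$ are test nodes. The projection $R$ sets the test coordinates to zero. For $\widehat Y\in\mathbb R^N$, let $\widehat{\mathcal L}(\widehat Y)$ be the average of $\ell(\hat y_n,y_n)$ over the training nodes. The loss is non-negative and $C^2$ in its first argument, with $0\le\ell''\le A$. The sigmoid cross entropy $\log(1+e^{-y^\sharp\hat y})$ has $A=1/4$. As in [13], the training error $\widehat{\mathcal R}_\delta(\widehat Y)$ is the fraction of training nodes with $y_n^\sharp\tanh(\hat y_n/2)<\delta$.

**Models.** Let $X\in\mathbb R^{N\times C}$ be the features. Let $P\in\mathbb R^{N\times N}$ be symmetric, for example the augmented normalized adjacency matrix of an undirected graph. After $t$ aggregations $X\mapsto PXW$, any linear readout lies in
$$V_t:=\operatorname{col}(P^tX).$$
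Call a nonzero eigenvalue of $P$ *active* if its eigenspace is not orthogonal to $V_0$. We say that the *spectral ratio* is at most $\kappa$ if $|\lambda|\le\kappa|\lambda'|$ for all active $\lambda,\lambda'$. Throughout, $\kappa\ge2$ is such a bound, and
$$T_{\rm eff}:=\sqrt{T\log(eT)\log\kappa}.$$

**Gradient Boosting.** Write $G_t=M\nabla\widehat{\mathcal L}(\widehat Y_t)$, which vanishes on the test nodes.

**Definition 1.** A *run* with edges $\gamma_t\in[0,1]$ is a sequence $\widehat Y_t=\widehat Y_{t-1}+h_t$, $t\in[T]$, such that $\widehat Y_0\in V_0$, $h_t\in V_t$, and
$$\|Ah_t+G_{t-1}\|^2\le(1-\gamma_t)\|G_{t-1}\|^2. \tag{1}$$

This is Algorithm 1 of [13] with the index shifted by one. Indeed, (1) is their $(\alpha_t,\beta_t)$-w.l.c. with learning rate $1/(A\alpha_t)$ and $\gamma_t=1-\beta_t^2/\alpha_t^2$. We additionally allow $\gamma_t=0$, so a round may be idle. Expanding (1) and using $\ell''\le A$ on the training nodes gives
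$$M\widehat{\mathcal L}(\widehat Y_t)\le M\widehat{\mathcal L}(\widehat Y_{t-1})-\frac{\gamma_t}{2A}\|G_{t-1}\|^2-\frac A2\|(I-R)h_t\|^2. \tag{2}$$

## 4 Analysis

**Definition 2.** A *flow* of dimension $D$ is a family $V(t)=e^{tH}V$, $t\in\mathbb R$, where $V\subset\mathbb R^N$ is a subspace of dimension $D$ and $H$ is symmetric with spectrum in an interval of length $\log\kappa$.

For $t\ge1$, the space $V_t$ lies in the sum of the active eigenspaces. Define $H=\log|P|$ on that sum, and extend it to the orthogonal complement using one of its eigenvalues. Since $P^2=e^{2H}$ on the active eigenspaces, we have the following for $t\ge1$.

- Along each parity of $t$, the spaces $V_t$ belong to one flow of dimension at most $C$.
- Along each parity, the spaces $V_t+V_{t+1}$ belong to one flow of dimension at most $2C$.
- If $P\succeq0$, all $V_t$ belong to one flow.

Flows of dimension zero can be ignored, so we assume $D\ge1$.

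### 4.1 Dimension

**Proposition 1.** For every flow and $\varepsilon\in(0,1]$, there is a subspace $\mathcal U$ with
$$\dim\mathcal U\le5D\sqrt{T\log\kappa\,\log(4DT/\varepsilon)}$$
such that $\operatorname{dist}(v,\mathcal U)\le\varepsilon\|v\|$ for all $t\in[T]$ and $v\in V(t)$.

If the flow visited many independent directions, we could build a determinant with one zero for each of them. Jensen's formula limits the number of such zeros. See Section A.2 for the proof.

### 4.2 Rotation

The loss sees only the training nodes, and a subspace can rotate much faster after its test coordinates have been shrunk. The next bound allows for this distortion.

**Proposition 2.** Let $T^{-1/2}I\preceq S\preceq I$. For every flow and $0\le t_0<\dots<t_m\le T$,
$$\sum_{i=1}^m\|\Pi_{SV(t_i)}-\Pi_{SV(t_{i-1})}\|\le15D\,T_{\rm eff}.$$

See Section A.3 for the proof.

## 5 Application to Multi-scale GNNs

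### 5.1 Optimization

We begin with the loss used in [13]. The labels may follow any ground truth, provided that they contain some independent noise.

**Theorem 1.** For every $p\in(0,1/2]$, there is $c_p>0$ with the following property. Fix $P$, $X$, and $M\ge2$ training nodes. Let their labels be independent with $p\le\mathbb P(y_n=1)\le1-p$, and suppose
$$1\le T\le\frac{c_pM^2}{C^2\log\kappa\,\log M}.$$
With probability at least $1-e^{-pM/16}$, every run with the cross entropy loss satisfies, for all $\delta\ge1/M$,
$$\min_{0\le t\le T}\widehat{\mathcal R}_\delta(\widehat Y_t)\ge\frac p2,\qquad \Gamma_T\le\frac{16\widehat{\mathcal L}(\widehat Y_0)}{p}.$$

Thus the cumulative edge stays bounded until the depth is nearly quadratic in $M/C$, however the weak learners are chosen. See Section A.4 for the proof.

For arbitrary labels, some qualification is needed: if the residual lies in every $V_t$, partial steps keep a constant edge forever. For strongly convex losses, the next theorem shows that a large cumulative edge forces nearly this situation.

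Suppose $0<\mu\le\ell''\le A$. Let $Y^\star$ minimize $\widehat{\mathcal L}$, and define the residual and the excess loss by
$$r_t=R(Y^\star-\widehat Y_t),\qquad \mathcal E_t=\widehat{\mathcal L}(\widehat Y_t)-\widehat{\mathcal L}(Y^\star).$$
Put $\mathcal V_t=V_t$ if $P\succeq0$, and $\mathcal V_t=V_t+V_{t+1}$ otherwise. The relative part of the residual that these scales cannot fit is
$$\rho_t:=\operatorname{dist}(r_{t-1},R\mathcal V_t)/\|r_{t-1}\|,$$
with $\rho_t=0$ if $r_{t-1}=0$.

**Theorem 2.** For all labels and every run,
$$\sum_{t=1}^T\gamma_t\rho_t\le400(A/\mu)^{3/2}\,C\,T_{\rm eff}.$$
If $\rho_t\ge\rho>0$ for all $t$, then
$$\Gamma_T\le\frac{400(A/\mu)^{3/2}}{\rho}C\,T_{\rm eff},\qquad \mathcal E_T\ge\mathcal E_0\exp\Big(-\frac{400A}{\mu\rho^2}C\,T_{\rm eff}\Big).$$

In particular, with the other parameters fixed, a constant edge forces the average of $\rho_t$ to be $O(\sqrt{\log T/T})$. Geometric convergence is therefore impossible while the scales remain weak. See Section A.5 for the proof.

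### 5.2 Tightness

**Theorem 3.** Fix $C\ge1$, $\kappa\ge2$, and $\delta\in(0,1)$, and let $T$ be sufficiently large. Each statement below holds for some connected, weighted, undirected graph with $C$ feature channels. Its augmented normalized adjacency matrix satisfies $P\succeq0$, and the spectral ratio is at most $\kappa$.

1. There are $M\ge CT_{\rm eff}/13$ training nodes. For every labeling, some run with the cross entropy loss starts from $0$ and reaches $\widehat{\mathcal R}_\delta(\widehat Y_T)=0$.
2. For some binary labels and the loss $\frac12(\hat y-y^\sharp)^2$, some run from $0$ has the same positive edge in every round and satisfies
$$\min_t\rho_t\ge\tfrac12,\qquad \Gamma_T\ge CT_{\rm eff}/9,\qquad \mathcal E_T\le e^{-CT_{\rm eff}/9}\mathcal E_0.$$

The first example has $T=O(M^2/(C^2\log\kappa\log M))$ and matches Theorem 1. The second matches Theorem 2. Both use a Gaussian profile that aggregation moves across the spectrum. See Section A.6 for the proof.

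### 5.3 Generalization

The same dimension bound limits overfitting. Let $Q=1/M+1/U$ and
$$d:=12C\sqrt{T\log\kappa\,\log(32CT^2M^{3/2})}. \tag{3}$$

**Corollary 1.** Fix all labels and draw the $M$ training nodes uniformly without replacement. Let $\delta\ge1/M$. With probability at least $1-\delta'$, every iterate of every run with the cross entropy loss has 0–1 test error at most
$$\widehat{\mathcal R}_\delta(\widehat Y_t)+\sqrt{2Q\big(d\log(N+1)+\log(1/\delta')\big)}.$$

Up to logarithms, the gap grows as $T^{1/4}$, whereas counting parameters gives $T^{1/2}$. Unlike [13, Theorem 2], the bound contains no weight norms. See Section A.7 for the proof.

## 6 Discussion

**Boosting and Joint Training.** Let $L$ be the Laplacian of a path with $N=2M$ nodes, let $P=I-L/8$, and let $X$ be the indicator of an endpoint. We can take $\kappa=2$. The vectors $X,\dots,P^{N-1}X$ form a triangular basis, so a jointly trained filter of degree below $2M$ fits all labels. On noisy labels, boosting needs depth $\Omega(M^2/\log M)$.

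**Role of Symmetry.** On a directed cycle, we can have $P^tX=\mathbf e_t$ with training nodes $1,\dots,M$. The steps $h_t=2y_t^\sharp\mathbf e_t$ satisfy (1) for the cross entropy and reach margin $2$ in $M$ rounds. Hence Theorem 1 needs symmetry.

**Role of Negative Eigenvalues.** If $P$ swaps two training nodes, $V_t$ can alternate between two lines at an angle of $\pi/4$. Least squares then keeps the edge $1/2$ forever, although neither line fits the residual. This is why $\mathcal V_t$ contains two scales in the indefinite case.

**Limitations.** Our results concern a fixed aggregation matrix and linear readouts. Non-linear readouts need a different formulation, since their sum forms a wider network even when $P=I$. The examples use dense graphs with loops and prescribed weak learners, and the first has idle rounds. We do not know whether least-squares weak learners on sparse graphs attain the same bounds.

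## 7 Conclusion

We showed that $T$ symmetric aggregations give a boosted linear model an effective depth of order $\sqrt{T\log T\log\kappa}$. This quantity controls the number of noisy labels that can be fitted and, for strongly convex losses, the cumulative edge of weak scales. Both bounds are attained. Whether learned, layer-dependent aggregations obey a comparable law remains open.

## A Proof of Theorems and Propositions

### A.1 Counting Zeros

For $Y\in\mathbb C^{N\times D}$, let $\wedge Y$ be the vector of its $D\times D$ minors. The Cauchy–Binet formula and Cauchy–Schwarz give, for $Z\in\mathbb R^{D\times N}$,
$$\|\wedge Y\|^2=\det(Y^*Y),\qquad |\det(ZY)|\le\|Z\|^D\|\wedge Y\|.$$

Fix a flow and an integer $k\ge1$. Put $n=T/(2k)$ and $c_j=(2j-1)n$. The intervals $I_j=[c_j-n,c_j+n]$, $j\in[k]$, cover $[0,T]$. Let $\operatorname{av}_j$ denote the average over the circle $|z-c_j|=2n$. If $f$ is entire, $f(c_j)\ne0$, and $f$ has $\nu_j$ zeros in $I_j$ counted with multiplicity, Jensen's formula gives
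$$\nu_j\log2\le\operatorname{av}_j\log|f|-\log|f(c_j)|. \tag{4}$$
Let $B_j$ have orthonormal columns spanning $V(c_j)$, and put $Y_j(z)=e^{(z-c_j)H}B_j$.

**Lemma 1.** The numbers $b_j=\operatorname{av}_j\log\|\wedge Y_j\|$ satisfy $\sum_jb_j\le(T/k)D\log\kappa$.

*Proof.* Let $B$ be a basis matrix of $V$, and put $\phi(x)=\frac12\log\det(B^\top e^{2xH}B)$. Then
$$\log\|\wedge Y_j(z)\|=\phi(\operatorname{Re}z)-\phi(c_j).$$
By Cauchy–Binet in an eigenbasis of $H$, the function $e^{2\phi(x)}$ is a non-negative combination of exponentials $e^{2\lambda x}$, where each $\lambda$ is a sum of $D$ eigenvalues. Hence $\phi$ is convex, and $\phi'$ takes values in an interval of length $D\log\kappa$.

For $0\le u\le2n$, convexity gives
$$\tfrac12\big(\phi(c_j+u)+\phi(c_j-u)\big)-\phi(c_j)\le n\big(\phi'(c_{j+1})-\phi'(c_{j-1})\big).$$
Pairing opposite points of the circle shows that the right side bounds $b_j$. Its sum over $j$ telescopes to at most $2nD\log\kappa$. ∎

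For $0<\Lambda\le T$, we shall choose $k=\lceil\sqrt{T\log\kappa/\Lambda}\rceil$. Since $\kappa\ge2$, this gives
$$\frac{(T/k)\log\kappa+k\Lambda}{\log2}\le\frac{2\sqrt{T\Lambda\log\kappa}+\Lambda}{\log2}\le4.7\sqrt{T\Lambda\log\kappa}. \tag{5}$$

### A.2 Proof of Proposition 1

Put $\Lambda=\log(4DT/\varepsilon)$. If $\Lambda>T$, the space $\sum_{t\in[T]}V(t)$ has dimension at most $DT$ and suffices. Assume $\Lambda\le T$.

Fix $j$, and let $\mathcal A$ be the set of unit vectors in $\bigcup_{t\in I_j\cap[T]}V(t)$. Choose $m\ge0$ and $v_1,\dots,v_m\in\mathcal A$ to maximize
$$\varepsilon^{-m}\operatorname{vol}(B_j,v_1,\dots,v_m),$$
where $\operatorname{vol}$ is the square root of the Gram determinant. The maximum exists because $\mathcal A$ is compact and the volume vanishes for $m>DT$. It is at least $1$, so the chosen vectors are independent.

Adding a vector multiplies the volume by its distance from the current span. Maximality therefore has two consequences.

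- Every vector in $\mathcal A$ is within $\varepsilon$ of $\mathcal U_j=V(c_j)+\operatorname{span}(v_1,\dots,v_m)$.
- Each $v_i$ is at distance at least $\varepsilon$ from the span of $V(c_j)$ and the other chosen vectors.

By the second, there are $v_i^*\perp V(c_j)$ with $\langle v_i^*,v_l\rangle=\mathbf 1\{i=l\}$ and $\|v_i^*\|\le1/\varepsilon$. Define
$$Z=B_j^\top\Big(I-\sum_iv_iv_i^{*\top}\Big),\qquad f(z)=\det(ZY_j(z)).$$
Then $ZB_j=I$, $Zv_i=0$, and $\|Z\|\le1+m/\varepsilon\le2DT/\varepsilon$. In particular, $f(c_j)=1$.

Assign each $v_i$ to one $t\in I_j$ with $v_i\in V(t)$. If $q$ vectors are assigned to $t$, then $ZY_j(t)$ has a kernel of dimension at least $q$, so $f$ vanishes to order at least $q$ there. By (4),
$$m\log2\le b_j+D\log(2DT/\varepsilon).$$
Thus $\dim\mathcal U_j=D+m\le(b_j+D\Lambda)/\log2$. Lemma 1 and (5) show that $\mathcal U=\sum_j\mathcal U_j$ has the required dimension. ∎

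### A.3 Proof of Proposition 2

Let $w(z)=\wedge(Se^{zH}B)$, and let $f(z)=\zeta^\top w(z)$ for a real standard Gaussian vector $\zeta$. The bounds on $S$ imply
$$T^{-D/2}e^{\phi(\operatorname{Re}z)}\le\|w(z)\|\le e^{\phi(\operatorname{Re}z)}.$$
For complex $z$, we have $\mathbb E\log|f(z)|\le\frac12\log\mathbb E|f(z)|^2=\log\|w(z)\|$. At the real point $c_j$, we have $\mathbb E\log|f(c_j)|\ge\log\|w(c_j)\|-1$, because $\mathbb E\log|\zeta_1|>-1$. Taking expectations in (4) gives
$$(\log2)\,\mathbb E\nu_j\le b_j+\tfrac D2\log T+1\le b_j+D\log(eT).$$
By Lemma 1 and (5) with $\Lambda=\log(eT)$, the expected number of zeros in $[0,T]$ is at most $4.7DT_{\rm eff}$.

Let $\theta_i$ be the angle between $w(t_{i-1})$ and $w(t_i)$. With probability $\theta_i/\pi$, the function $f$ has opposite signs at these two times, and hence a zero between them. Therefore $\sum_i\theta_i\le4.7\pi DT_{\rm eff}\le15DT_{\rm eff}$.

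By Cauchy–Binet, $|\cos\theta_i|$ is the product of the cosines of the principal angles between $SV(t_{i-1})$ and $SV(t_i)$. The largest principal angle is thus at most $\theta_i$. Its sine is the norm of the difference of the two projections. ∎

### A.4 Proof of Theorem 1

**Lemma 2.** There is a subspace $\mathcal U$ of dimension at most the number $d$ in (3), depending only on $P,X,T,M$, such that every iterate of every run with the cross entropy loss is within $1/M$ of $\mathcal U$.

*Proof.* Apply Proposition 1 to the odd and even flows with $\varepsilon=1/(8TM^{3/2})$, and add $V_0$ to the two resulting spaces. The dimension is at most $d$. By (1), $\|h_t\|\le8\|G_{t-1}\|\le8\sqrt M$. The distance of any iterate from $\mathcal U$ is therefore at most $8\sqrt M\,T\varepsilon=1/M$. ∎

We use a standard counting fact. As $v$ ranges over an affine space of dimension at most $d$, the sets $\{n:v_n\ge0\}$ have VC dimension at most $d$. By Sauer's lemma, they induce at most $(m+1)^d$ subsets of any $m$ points, and at most $(em/d)^d$ if $d\le m$.

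Take $c_p\le(\log2)^2$. Then $C^2T\le M^2$, so $32CT^2M^{3/2}\le M^{11}$ and $d\le40\sqrt{c_p}\,M$. Decrease $c_p$ so that this implies $d\le M$ and $d\log(eM/d)\le pM/16$. Vectors in $\mathcal U$ then have at most $e^{pM/16}$ sign patterns on the training nodes.

A fixed pattern disagrees with each label independently with probability at least $p$. By the Chernoff bound, it has fewer than $pM/2$ disagreements with probability at most $e^{-pM/8}$. Thus, with probability at least $1-e^{-pM/16}$, every $v\in\mathcal U$ has $y_n^\sharp v_n\le0$ on at least $pM/2$ training nodes.

On this event, Lemma 2 shows that every iterate has $y_n^\sharp\hat y_n\le1/M$ on at least $pM/2$ training nodes. These nodes count as errors for $\delta\ge1/M$. Their gradient coordinates have magnitude at least $1/(1+e)>1/4$, so $\|G_t\|^2\ge pM/32$ for all $t$. Summing (2) gives $\Gamma_T\,pM/16\le M\widehat{\mathcal L}(\widehat Y_0)$. ∎

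### A.5 Proof of Theorem 2

Put $a_t=\sqrt{2M\mathcal E_t}$. Smoothness and strong convexity give
$$\mu\|r_t\|^2\le a_t^2\le A\|r_t\|^2,\qquad \|G_t\|^2\ge\mu a_t^2.$$
By (2),
$$a_t^2\le(1-\gamma_t\mu/A)a_{t-1}^2-A\|(I-R)h_t\|^2. \tag{6}$$
Rounds with $a_{t-1}=0$ contribute nothing, so we may assume $a_{T-1}>0$.

Let $z_t=\sum_{j=t}^Th_j$, with $z_t=0$ for $t>T$. For $t\le T$, we have $Rz_t=r_{t-1}-r_T$. Summing (6) and using Cauchy–Schwarz gives $\|(I-R)z_t\|^2\le Ta_{t-1}^2/A$. With $S=R+T^{-1/2}(I-R)$, it follows that
$$\|Sz_t\|\le3a_{t-1}/\sqrt\mu. \tag{7}$$

Let $q=1$ if $P\succeq0$ and $q=2$ otherwise, and write $\Pi_t=\Pi_{S\mathcal V_t}$. Put $\vartheta_t=\|\Pi_{t+q}-\Pi_t\|$ for $t\le T-q$, and $\vartheta_t=1$ for the remaining $t\in[T]$. Applying Proposition 2 to $q$ flows of dimension at most $qC$ gives
$$\Theta:=\sum_{t=1}^T\vartheta_t\le2+60CT_{\rm eff}\le63CT_{\rm eff}. \tag{8}$$

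Since $z_t-z_{t+q}\in\mathcal V_t$, inequality (7) gives, for $t\le T-q$,
$$\|(I-\Pi_t)Sz_t\|=\|(I-\Pi_t)Sz_{t+q}\|\le\|(I-\Pi_{t+q})Sz_{t+q}\|+3\vartheta_ta_t/\sqrt\mu.$$
The left side vanishes for $t>T-q$. Iterate this inequality, apply $R$ using $RS=R$, and add $\|r_T\|\le a_T/\sqrt\mu$. We obtain
$$\operatorname{dist}(r_{t-1},R\mathcal V_t)\le\frac3{\sqrt\mu}\sum_{j=t}^T\vartheta_ja_j,\qquad\text{so}\qquad \rho_t\le3\sqrt{\frac A\mu}\sum_{j=t}^T\vartheta_j\frac{a_j}{a_{t-1}}.$$

Write $x_t=a_t/a_{t-1}\le1$. If $a_j>0$, then
$$\sum_{t=1}^j(1-x_t)\frac{a_j}{a_{t-1}}\le a_j\sum_{t=1}^j\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big)\le1.$$
If $a_j=0$, the left side is zero. Exchanging the order of summation therefore yields
$$\sum_{t=1}^T(1-x_t)\rho_t\le3\sqrt{A/\mu}\;\Theta. \tag{9}$$

By (6), $\gamma_t\le(A/\mu)(1-x_t^2)\le2(A/\mu)(1-x_t)$. Together with (8) and (9), this proves both edge bounds.

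Finally, suppose $\rho_t\ge\rho$. Since $r_t=r_{t-1}-Rh_t$, we have $\|r_t\|\ge\rho\|r_{t-1}\|$, and so $x_t\ge\rho\sqrt{\mu/A}$. By (9),
$$\log\frac{\mathcal E_0}{\mathcal E_T}\le2\sum_t\frac{1-x_t}{x_t}\le\frac{6A}{\mu\rho^2}\Theta.$$
The loss bound follows from (8). ∎

### A.6 Proof of Theorem 3

All limits are taken as $T\to\infty$ with $C,\kappa,\delta$ fixed. Put
$$s=\sqrt{\frac{\log\kappa}{4T}},\qquad \Omega=\frac s2\sqrt{\log T},\qquad \tau=T^{1/8}\kappa^{-T/8}.$$
Then $\Omega T\sim T_{\rm eff}/4$ and $s/\Omega\to0$. We first show that the training nodes can be shown any suitably bounded signal with frequencies at most $\Omega$.

**Lemma 3.** Let $F:\mathbb R\to\mathbb R^{M\times C}$ be continuous, with Fourier transform supported in $[-\Omega,\Omega]$. Suppose
$$\int\|F(t)^\top a\|^2dt\le\|a\|^2/s\qquad\text{for all }a\in\mathbb R^M.$$
There are matrices $\widetilde F_t$, $t\in[2T]$, with $\|\widetilde F_t-F(t)\|\le\tau$ and the following property. For every orthogonal $O$, there are a graph and features of the kind described in Theorem 3 such that a positive multiple $X_t$ of $P^tX$ has training rows $O\widetilde F_t$ and satisfies $\|X_t\|\le T^{1/8}$.

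*Proof.* Let $g(\xi)=(s^2/\pi)^{1/4}e^{-s^2\xi^2/2}$, which has unit $L^2$ norm. Its Fourier transform $\hat g(\omega)=\int g(\xi)e^{-i\omega\xi}d\xi$ satisfies
$$\hat g(\omega)^2=\frac{2\sqrt\pi}{s}e^{-\omega^2/s^2}\ge\frac2sT^{-1/4}\qquad(|\omega|\le\Omega).$$
Define the real matrix function $\Phi$ by $\hat\Phi=\hat F/\hat g$. By the convolution theorem and Plancherel's theorem,
$$F(t)=\int\Phi(\xi)g(\xi-t)\,d\xi,\qquad \int\|\Phi(\xi)^\top a\|^2d\xi\le\tfrac12T^{1/4}\|a\|^2.$$
Let $\widetilde F_t$ be the first integral restricted to $[-T,3T]$. Since $\int_{|\xi|>T}g^2\le e^{-s^2T^2}=\kappa^{-T/4}$, Cauchy–Schwarz gives $\|\widetilde F_t-F(t)\|\le\tau$.

On $\mathcal H=L^2([-T,3T];\mathbb R^C)$, the map
$$Ju=\sqrt2\,T^{-1/8}\,O\int_{-T}^{3T}\Phi(\xi)u(\xi)\,d\xi$$
is a contraction. Let $E$ be multiplication by $e^{s^2(\xi-3T)}$, whose spectrum is $[1/\kappa,1]$. Define $\Psi_t:\mathbb R^C\to\mathcal H$ by $\Psi_tq=g(\cdot-t)q$. Completing the square shows that $E^t\Psi_0$ is a positive multiple of $\Psi_t$.

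Let $\mathcal H_0$ be the finite-dimensional span of the ranges of $\Psi_0,\dots,\Psi_{2T}$. The compression $E_0$ of $E$ to $\mathcal H_0$ has spectrum in $[1/\kappa,1]$, and $E_0^t\Psi_0=E^t\Psi_0$ for $t\le2T$. Restrict $J$ to $\mathcal H_0$, choose orthonormal coordinates, and put $K=(I-J^\top J)^{1/2}$. The map
$$\iota u=2^{-1/2}(Ju,\,Ku,\,-Ju,\,-Ku)$$
is an isometry into $\mathbf 1^\perp\subset\mathbb R^N$, where $N=2(M+\dim\mathcal H_0)$. Take the first $M$ coordinates as the training nodes, and set
$$P=\frac1N\mathbf 1\mathbf 1^\top+\frac1{2N}\iota E_0\iota^\top,\qquad X=\iota\Psi_0,\qquad X_t=T^{1/8}\iota\Psi_t.$$

The matrix $P$ is positive semidefinite, has row sums $1$, and has entries at least $1/(2N)$. It is the augmented normalized adjacency matrix of the connected graph with weight matrix $2NP-I$. Its active eigenvalues lie in $[1/(2N\kappa),1/(2N)]$. The matrices $X_t$ have the stated properties by construction. ∎

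Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Its Fourier transform is supported in $[-\pi,\pi]$, its integer translates are orthonormal in $L^2(\mathbb R)$, and
$$\sum_{i\in\mathbb Z}\operatorname{sinc}(x-i)\operatorname{sinc}(x'-i)=\operatorname{sinc}(x-x').$$

**Proof of Part 1.** Let $n=\lceil\pi/\Omega\rceil$ and $k=\lfloor T/n\rfloor-1$. Index the training nodes by $(i,c)\in[k]\times[C]$. Then $M=Ck\sim CT_{\rm eff}/(4\pi)$, so $M\ge CT_{\rm eff}/13$ for large $T$. Define
$$F(t)_{(i,c),c'}=\mathbf 1\{c=c'\}\operatorname{sinc}(t/n-i).$$
Its frequencies are at most $\pi/n\le\Omega$, and $\int\|F(t)^\top a\|^2dt=n\|a\|^2$. Since $ns\to0$, Lemma 3 applies. Take $O=I$.

Choose a constant $b>0$ with $\tanh(b/2)>\delta$, and put $m=\lceil T^{1/3}\rceil$. For large $T$, we have $Cm\le n/2$. Assign to node $(i,c)$ the block of rounds $in+(c-1)m<t\le in+cm$. These blocks are disjoint subsets of $[T]$. In this block, take
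$$h_t=\frac bm\,y^\sharp_{(i,c)}X_t\mathbf e_c.$$
All other rounds are idle.

In such a round, the entry of $X_t\mathbf e_c$ at a training node $(i',c')$ differs from $\mathbf 1\{(i',c')=(i,c)\}$ by at most
$$\frac{2Cm}{n\max(1,|i-i'|)}\mathbf 1\{c=c'\}+\tau. \tag{10}$$
The sum of (10) over either node index is $O(mn^{-1}\log T)+M\tau=o(1)$.

Summing over the blocks shows that every margin stays in $[-o(1),b+o(1)]$ and ends at $b+o(1)$, uniformly over the labelings. Hence the final training error is zero.

It remains to check (1). Each training coordinate of $G_{t-1}$ has the sign opposite to its label and magnitude between $g_0=(1+e^{b+1})^{-1}$ and $1$. Summing (10) over the nodes gives, in each non-idle round,
$$-\langle G_{t-1},h_t\rangle\ge\frac bm(g_0-o(1)),\qquad \|h_t\|^2\le\frac{b^2T^{1/4}}{m^2}=o(1/m).$$
Thus $2\langle G_{t-1},h_t\rangle+A\|h_t\|^2<0$, which gives (1) with a positive edge. ∎

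**Proof of Part 2.** *The features.* Let $\mathcal T_j$ be the space of real trigonometric polynomials in $\varphi$ with frequencies in $\{-j,-j+2,\dots,j\}$, with the norm of $L^2(d\varphi/2\pi)$. It has dimension $j+1$, so we identify $\mathbb R^C$ isometrically with $\mathcal T_{C-1}$. Let $W$ act on $\mathcal T_C$ by multiplying the frequencies $\pm C$ by $C^{-1/2}$ and fixing the others.

Put $\omega=\Omega/2$ and $u(t)=(\operatorname{sinc}(st-i))_{i\in\mathbb Z}$. Then $\|u(t)\|=1$ and $\|u(t)-u(t')\|\le2s|t-t'|$. Define
$$F(t)q=W\big[q(\varphi)\sin(\varphi-\omega t)\big]\otimes u(t)\in\mathcal T_C\otimes\ell_2(\mathbb Z).$$
The frequencies in $t$ are at most $\omega+\pi s\le\Omega$ for large $T$. For $a=(a_i)$ with $a_i\in\mathcal T_C$, we have
$$\int\|F(t)^\top a\|^2dt\le\int\Big\|\sum_ia_i\operatorname{sinc}(st-i)\Big\|^2dt=\|a\|^2/s.$$
Project $F$ onto the span of the ranges of $F(1),\dots,F(2T)$, and identify this span with $\mathbb R^M$. This preserves those values and both hypotheses of Lemma 3, so we obtain matrices $\widetilde F_t$. The calculations below are invariant under $O$, which we choose last.

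*The run.* Put $\theta=C\omega$ and
$$q_t(\varphi)=\sqrt{2C}\,\frac{\sin(C(\varphi-\omega t))}{\sin(\varphi-\omega t)}\in\mathcal T_{C-1},\qquad \|q_t\|=\sqrt2\,C.$$
The vectors
$$w_t=F(t)q_t=\sqrt2\sin(C\varphi-\theta t)\otimes u(t),\qquad w'_t=\sqrt2\cos(C\varphi-\theta t)\otimes u(t)$$
are orthonormal, and for $j\ge0$,
$$\|w_{t+j}-\cos(\theta j)w_t+\sin(\theta j)w'_t\|\le2sj.$$
Define
$$h_t=\theta e^{-\theta t}X_tq_t,\qquad r_{t-1}=\sum_{j=t}^{2T}Rh_j.$$
We have $\theta\to0$, $\theta T\to\infty$, and $s/\theta\to0$. Since $\int_0^\infty e^{-x}\cos x\,dx=\int_0^\infty e^{-x}\sin x\,dx=\frac12$, it follows that, uniformly for $t\in[T]$,
$$e^{\theta t}r_{t-1}=\tfrac12(w_t-w'_t)+o(1). \tag{11}$$
Consequently,
$$e^{2\theta t}\|r_{t-1}\|^2=\tfrac12+o(1),\qquad 2e^{2\theta t}\langle r_{t-1},h_t\rangle=\theta(1+o(1)),$$
$$e^{2\theta t}\|h_t\|^2\le2C^2\theta^2T^{1/4}=o(\theta).$$
For large $T$, these estimates give
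$$\|h_t-r_{t-1}\|^2\le(1-\theta)\|r_{t-1}\|^2. \tag{12}$$

*Weakness of each scale.* Evaluation at $\varphi=\omega t$ is the inner product on $\mathcal T_C$ with
$$k_t(\varphi)=\sum_{j=0}^Ce^{i(C-2j)(\varphi-\omega t)}.$$
Every polynomial $q(\varphi)\sin(\varphi-\omega t)$ vanishes at that point. Hence $v_t=W^{-1}k_t\otimes u(t)$ is orthogonal to the range of $F(t)$. Direct calculation gives
$$\|v_t\|^2=3C-1,\qquad \langle v_t,w_t\rangle=0,\qquad \langle v_t,w'_t\rangle=\sqrt{2C}.$$
By (11), the relative distance of $r_{t-1}$ from that range is at least $\sqrt{C/(3C-1)}-o(1)$.

The map $F(t)$ is injective. By rotation invariance in $\varphi$, its smallest singular value depends only on $C$. Replacing $F(t)$ with $\widetilde F_t$ therefore changes the projection onto its range by $o(1)$. Thus $\rho_t\ge1/\sqrt3-o(1)\ge1/2$.

*The labels.* Multiply all $h_t$ by one constant so that $\|r_0\|=\sqrt M$, and choose $O$ so that $r_0$ has entries $\pm1$. Use these entries as $y_n^\sharp$. Starting from $\widehat Y_0=0$, the residuals are exactly the $r_t$ above, and $G_t=-r_t$. Inequality (12) is (1) with $\gamma_t=\theta$. Hence $\Gamma_T=\theta T\sim CT_{\rm eff}/8$, and (6) gives $\mathcal E_T\le e^{-\Gamma_T}\mathcal E_0$. ∎

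### A.7 Proof of Corollary 1

The subspace $\mathcal U$ of Lemma 2 does not depend on the split. By the counting fact in Section A.4, there are at most $(N+1)^d$ sets
$$B_v=\{n\in[N]:y_n^\sharp v_n\le1/M\},\qquad v\in\mathcal U.$$

Let $m=\min(M,U)$. By Hoeffding's inequality for sampling without replacement [8], the frequency of a fixed set in the smaller part deviates from its overall frequency by more than $x$ in a given direction with probability at most $e^{-2mx^2}$. The difference between the test and training frequencies is $N/(N-m)\le2$ times this deviation. Since $1/m\le Q$, a union bound shows that, with probability at least $1-\delta'$, the test frequency of every $B_v$ exceeds its training frequency by at most
$$\sqrt{2Q\big(d\log(N+1)+\log(1/\delta')\big)}.$$

Take $v=\Pi_{\mathcal U}\widehat Y_t$. By Lemma 2, the set $B_v$ contains every node that $\widehat Y_t$ misclassifies. On $B_v$, we also have $y_n^\sharp\hat y_n\le2/M$. Since $\tanh(1/M)<\delta$, every training node in $B_v$ is counted by $\widehat{\mathcal R}_\delta(\widehat Y_t)$. ∎
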